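# Efficient Subspace Approximation in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of finding a $k$-dimensional subspace that minimizes, to within a factor $1+\varepsilon$, the $L_\tau$ norm of its distances from $n$ points in $\mathbb R^d$. Distances are measured in an arbitrary norm, given by an oracle. We show that the complexity of the problem is governed by one geometric quantity: the largest dimension $m$ in which a linear image of the unit ball is within a factor $\mathrm{poly}(k/\varepsilon)$ of a cube. Our algorithm uses $(n+d^{O(1)})\,2^{m\cdot\mathrm{poly}(\tau k/\varepsilon)}$ oracle calls and vector operations, and an unconditional lower bound shows that exponential dependence on $m$ is necessary. As a consequence we determine, up to equivalence of norms, which Banach spaces admit efficient approximation schemes. For finite $\tau$ they are exactly the spaces of nontrivial type, and for $\tau=\infty$ exactly the superreflexive spaces. Quasi-polynomial schemes exist exactly for the spaces of finite cotype. This answers a question of Shyamalkumar and Varadarajan.

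**Keywords** Subspace approximation · Low-rank approximation · Normed spaces · Type and cotype

## 1 Introduction

A low-dimensional summary of a data set is judged by the size of the residuals it leaves, and the right notion of size depends on the data. Histograms are commonly compared in $\ell_1$, matrices in a Schatten norm, and grouped features in a mixed norm. Most algorithms for computing such summaries rely on orthogonal projections and rotations, which these norms lack. In this article we ask which properties of a norm are really needed.

Let $X=(\mathbb R^d,\|\cdot\|)$ be a normed space, $P\subset X$ a set of $n$ points, and $\tau\in[1,\infty]$. The *fit* of a linear subspace $F$ is

$$\mathcal{RD}_\tau(F,P)=\Big(\sum_{p\in P}d(p,F)^\tau\Big)^{1/\tau},\qquad d(p,F)=\min_{x\in F}\|p-x\|,$$

with the maximum in place of the sum when $\tau=\infty$. Given $1\le k<d$ and $0<\varepsilon<1$, we seek a *$(1+\varepsilon)$-optimal $k$-subspace*, that is, a $k$-dimensional subspace whose fit is at most $1+\varepsilon$ times the least possible.

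We first review the Euclidean case. For $\tau=2$ the singular value decomposition solves the problem exactly. For fixed $k$ and $\varepsilon$, an $O(nd)$ time algorithm was given by Har-Peled and Varadarajan [16] for $\tau=\infty$, and by Shyamalkumar and Varadarajan [28] for each finite $\tau$. Later work added dimension reduction [10], input-sparsity running times [8], and nearly optimal strong core-sets [21].

Among other norms, the best studied case is $X=\ell_q^d$ with $\tau=q$, known as entrywise low-rank approximation. Ban et al. [5] obtained a $(1+\varepsilon)$-approximation in time $(nd)^{\mathrm{poly}(k/\varepsilon)}$ for $q<2$, and a $(3+\varepsilon)$-approximation for $q>2$. For $q=1$, Mahankali and Woodruff [23] gave a faster algorithm that returns a subspace of dimension $3k$. Recently Anderson, Bakshi and Hopkins [2] obtained a $(1+\varepsilon)$-approximation in time $(nd)^{\mathrm{poly}(k/\varepsilon)}$ for even integers $q$ and polynomially bounded integer inputs. For $q=\infty$ the exact problem is NP-hard already when $k=1$ [14]; see also [15].

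Shyamalkumar and Varadarajan conclude [28] by asking whether running times like theirs can be achieved for a larger class of norms. We are not aware of an earlier approximation scheme for any geometrically defined class of non-Euclidean norms.

### 1.1 Results and Techniques

The norm is given by a *norm oracle*. On input $x$ it returns $\|x\|$ and a linear functional $\varphi$ with dual norm $\|\varphi\|_*\le1$ and $\varphi(x)=\|x\|$. We compute with real numbers, allowing powers, exponentials and logarithms. An *operation* is one oracle call or $O(d)$ arithmetic steps. We assume nothing about the spread of the points or the shape of the unit ball.

**Definition 1** For $0<\gamma\le1$, the *cube dimension* $\kappa_\gamma(X)$ is the largest $m$ for which there are functionals $g_1,\dots,g_m$ of norm at most 1 with the following property: for every $\sigma\in\{-1,1\}^m$, some $x$ with $\|x\|\le1$ has $g_i(x)=\gamma\sigma_i$ for all $i$.

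This is the fat-shattering dimension of learning theory, applied to the unit ball. Comparing support functions shows that the property is equivalent to

$$\Big\|\sum_i a_ig_i\Big\|_*\ge\gamma\sum_i|a_i|\quad\text{for all }a\in\mathbb R^m.\tag{1}$$

For fixed $\gamma$, the cube dimension is $O(1)$ for $\ell_2^d$, $\Theta(\log d)$ for $\ell_1^d$, and $d$ for $\ell_\infty^d$. Below, $c>0$ is a sufficiently small absolute constant and $\bar\tau=\min\{\tau,\log_2 2n\}$. Our main theorem applies to every norm.

**Theorem 1.1** *Let $X$ be given by a norm oracle, and let an integer $m\ge\kappa_{c\varepsilon/k^4}(X)$ be given. For any $\tau\in[1,\infty]$, a randomized algorithm finds a $(1+\varepsilon)$-optimal $k$-subspace with probability at least $1/2$, using*

$$\big(n+d^{O(1)}\big)\cdot2^{\,m\cdot\mathrm{poly}(\bar\tau k/\varepsilon)}$$

*operations.*

The exponential dependence on the cube dimension cannot be avoided, whichever space $X$ one starts from. The lower bound concerns small perturbations of $X$ with a Euclidean factor attached.

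**Theorem 1.2** *Let $X$ be a finite-dimensional normed space, $0<\gamma,\theta\le1$, and $1\le m\le\kappa_\gamma(X)$. For some $n=O(m+(\theta\gamma)^{-3})$ there is a set of $n$ points in*

$$W=X\times\mathbb R\times\mathbb R^n,\qquad\|(x,h,y)\|_0=\max\{\|x\|,|h|,\|y\|_2\},$$

*with the following property for every $\tau\in[1,\infty]$. Suppose a randomized algorithm finds a $(1+\theta\gamma/640)$-optimal line with probability at least $1/2$, for every norm between $\|\cdot\|_0$ and $(1+\theta)\|\cdot\|_0$. Then it makes at least $\frac12e^{m/8}-2n$ oracle calls in the worst case.*

For uniformly convex norms, the term $d^{O(1)}$ and the dependence on $\tau$ can both be removed. The modulus of convexity of a norm $|\cdot|$ is

$$\omega(\xi)=\inf\{1-|x+y|/2:\ |x|=|y|=1,\ |x-y|\ge\xi\}.$$

A *dual oracle* for $|\cdot|$ returns, for a functional $g$, a vector $J(g)$ with $|J(g)|=1$ and $g(J(g))=|g|_*$.

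**Theorem 1.3** *Suppose $|x|\le\|x\|\le C|x|$, where $\|\cdot\|$ has a norm oracle and $|\cdot|$ has a dual oracle. Let $0<\omega_0\le\omega(c\varepsilon/(Ck^4))$ be given. For any $\tau\in[1,\infty]$, a randomized algorithm finds a $(1+\varepsilon)$-optimal $k$-subspace for $\|\cdot\|$ with probability at least $1/2$, using $n\cdot2^{\mathrm{poly}(Ck/\varepsilon)/\omega_0}$ operations.*

These results lead to a classification. Let $Z$ be an infinite-dimensional real Banach space. Recall that $Z$ is *superreflexive* if and only if it has an equivalent uniformly convex norm [12]. It has *nontrivial type* (resp., *finite cotype*) if and only if, for some $N$, it has no subspace 2-isomorphic to $\ell_1^N$ (resp., $\ell_\infty^N$) [24].

A *$(Z,C)$-norm* is a norm on a finite-dimensional subspace $V\subset Z$ that lies between $\|\cdot\|_Z$ and $C\|\cdot\|_Z$. We say that $Z$ has a *scheme of cost $T$* if, for each $C$, some randomized algorithm solves our problem for all $(Z,C)$-norms with probability at least $1/2$ and with at most $T$ calls to the norm oracle. The algorithm may know $(V,\|\cdot\|_Z)$ completely. We write $f$ for a quantity independent of $n$ and $d$. Exponents written $O(1)$ are also independent of $k$ and $\varepsilon$.

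**Corollary 1.4**

1. *For $\tau=\infty$, $Z$ has a scheme of cost $f\cdot(nd)^{O(1)}$ if and only if it is superreflexive. In that case cost $f\cdot n$ suffices for every $\tau$.*
2. *For each $\tau<\infty$, $Z$ has a scheme of cost $f\cdot(nd)^{O(1)}$ if and only if it has nontrivial type. In that case cost $f\cdot(n+d^{O(1)})$ suffices.*
3. *For each $\tau<\infty$, $Z$ has a scheme of cost $(nd)^f$ if and only if, for each $\gamma$, its finite-dimensional subspaces satisfy $\kappa_\gamma(V)=O(\log(2\dim V))$.*
4. *For each $\tau$, $Z$ has a scheme of cost $\exp(f\cdot(\log nd)^{O(1)})$ if and only if it has finite cotype. Otherwise $2^{\Omega(d)}$ calls are needed, even with $k=1$, $n\le d$ and a fixed $\varepsilon$.*

The upper bounds also hold for the total number of operations, given a dual oracle in part 1. We record some concrete cases. A norm on $\mathbb R^d$ that is invariant under sign changes of the coordinates is *$q$-concave with constant $M$* if $(\sum\|x_i\|^q)^{1/q}\le M\|(\sum|x_i|^q)^{1/q}\|$ for all finite families $(x_i)$, the expression on the right being formed coordinatewise.

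**Corollary 1.5** *For the $\ell_q$ and Schatten-$q$ norms with fixed $1<q<\infty$, $n\cdot2^{\mathrm{poly}(k/\varepsilon)}$ operations suffice for every $\tau$. For the nuclear norm, and for all $q$-concave norms with fixed $2\le q<\infty$ and fixed $M$, $n\cdot d^{\mathrm{poly}(\tau k/\varepsilon)}$ operations suffice for every finite $\tau$.*

For $\ell_q$ the first bound is $nd\cdot2^{\mathrm{poly}(k/\varepsilon)}$ time. Both corollaries are proved in the Appendix.

We now outline the proof of Theorem 1.1. From a rough solution we compute a linear map $B:\mathbb R^k\to X$ such that the optimal subspace is the range of $B+E^*$, where the columns of the unknown $E^*$ have norm at most 1. The distance from each point to the range of $B+E$ is then replaced by a minimum of a few convex functions of $E$. We cannot afford to guess which function is the right one for each point. Instead we look for an $E$ at which almost *all* of these functions are nearly as small as at $E^*$.

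To find it we keep a lower estimate, or *floor*, for the value of each function at $E^*$, and we minimize the average excess over the floors. This is a convex problem. If its value is small we are done. Otherwise duality supplies an affine minorant of each function, and these minorants exceed the floors on average at every point of the unit ball. Learning their values at $E^*$ therefore raises the floors by a definite amount, which can happen only a bounded number of times. Thus we only ever guess values of *linear* functions at $E^*$, and the cube dimension controls the cost of such a guess.

### 1.2 Discussion of Related Work

Our rough solution comes from the sampling method of [10, 28], with a rank-one shear in place of a rotation. Restricting the search to a neighborhood of a rough solution is also a step in [2], where it is carried out for $\ell_q$ with even $q$. Like [2] and [9], we use well-conditioned bases. Our version works in every norm.

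Theorem 1.3 follows the principle of [3, 16, 28] that a point served much better by the optimum can be used to make progress. Abbasi et al. [1] develop this principle for clustering in general metrics. We measure progress by the regret of a standard online learning method [18, 29].

Theorem 1.1 must do without uniform convexity. Its floors are in the spirit of Kelley's cutting-plane method [19], and we amplify its guarantees by boosting [13]. Carmon, Livni and Yehudayoff [7] also use first-order optimality to pass from convex functions to linear ones, in a sample complexity bound that has an additional term linear in the dimension. Hiding a small cap of a convex body from an oracle, as we do for Theorem 1.2, is a classical device; see [6].

**Organization of the Paper** Section 2 collects tools. Section 3 reduces subspace approximation to a problem about convex functions. Section 4 proves Theorem 1.3 and serves as a warm-up for Sect. 5, which proves Theorem 1.1. Section 6 contains the lower bounds.

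## 2 Preliminaries

We write $\mathcal{RD}(F)$ for $\mathcal{RD}_\tau(F,P)$, fix an optimal $k$-subspace $F^*$, and put $\mathrm{OPT}=\mathcal{RD}(F^*)$. We may assume $0\notin P$. It is enough to return a subspace of dimension at most $k$. The first lemma substitutes for orthogonal projection.

**Lemma 2.1** *Let $G$ be a $j$-dimensional subspace of a space with a norm oracle. With $\mathrm{poly}(j)$ operations we can find a basis $b_1,\dots,b_j$ of $G$ and a linear map $\Pi$, applicable in $O(j)$ operations, such that $x-\Pi x\in G$ and*

$$d(x,G)\le\|\Pi x\|\le2^jd(x,G),\qquad2^{-j}\|a\|_\infty\le\Big\|\sum_i a_ib_i\Big\|\le\|a\|_1$$

*for all $x$ and $a$. For $0<\eta\le1$, with $(2^j/\eta)^{O(j)}$ operations we can construct an $\eta$-net inside the unit ball of $G$, or find for a given $x$ a point $q\in G$ with $\|x-q\|\le(1+\eta)d(x,G)$.*

*Proof* Let $x_1,\dots,x_j$ be a basis of $G$ and let $\Pi_0$ be the identity. Put $b_i=\Pi_{i-1}x_i/\|\Pi_{i-1}x_i\|$, let $\varphi_i$ be the functional returned for $b_i$, and set
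$$\Pi_ix=\Pi_{i-1}x-\varphi_i(\Pi_{i-1}x)\,b_i.$$
By induction, $\|\Pi_i\|\le2^i$, the map $\Pi_i$ vanishes on $x_1,\dots,x_i$, and $x-\Pi_ix=\sum_{l\le i}\varphi_l(\Pi_{l-1}x)b_l$ lies in their span. The inequalities follow with $\Pi=\Pi_j$.

For the net, take a grid of mesh $\eta/(2j)$ in the coefficient box $[-2^j,2^j]^j$ and normalize the points that fall outside the unit ball. For the last statement, a point of $G$ nearest to $y=\Pi x$ has norm at most $2\|y\|$. Search a net of precision $\eta2^{-j}\|y\|$ in that ball, and add $x-y$ to the best point found. □

The next lemma is the usual potential argument for boosting.

**Lemma 2.2** *Let $\mu$ be a distribution on a finite set $I$, let $h_1,\dots,h_T:I\to[0,1]$, and let $\mu_t$ be the distribution proportional to $\mu\cdot\exp(\sum_{r<t}h_r)$. Then $\mu_t\le e^T\mu$. If $\mathbb E_{\mu_t}h_t\le\alpha$ for all $t$, then for every $\eta>0$,*

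$$\mu\Big\{i:\ \frac1T\sum_th_t(i)>2\alpha+\eta\Big\}\le e^{-\eta T}.$$

*Proof* Let $S_t=\mathbb E_\mu\exp(\sum_{r\le t}h_r)$. The first claim holds because $S_{t-1}\ge1$. Since $e^h\le1+2h$ on $[0,1]$, we have $S_t\le(1+2\alpha)S_{t-1}$, so $S_T\le e^{2\alpha T}$. Now apply Markov's inequality. □

We use two published results. The first is the ellipsoid method with accuracy certificates, due to Nemirovski, Onn and Rothblum [26]. Its cost also depends polynomially on the logarithm of the ratio between the radii of an enclosing and an enclosed Euclidean ball. In the basis of Lemma 2.1 this logarithm is $O(D)$ for a $D$-dimensional unit ball, which gives the following form.

**Theorem 2.3** ([26]) *Let $K$ be the unit ball of a $D$-dimensional space with a norm oracle. Let $\Phi$ be convex on $K$, with an oracle for values and for subgradients $\Phi'(v)$ of dual norm at most 1. With $\mathrm{poly}(D,\log(2/\eta))$ oracle calls and arithmetic steps, one can find points $z_j\in K$ and weights $\lambda_j\ge0$ summing to 1 such that*

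$$\sum_j\lambda_j\Phi'(z_j)(z_j-v)\le\eta\quad\text{for all }v\in K.$$

*In particular, $\min_j\Phi(z_j)\le\min_K\Phi+\eta$.*

For a normed space $Y$ and independent uniform signs $\epsilon_i$, define

$$\mathrm{Rad}_s(Y)=\max_{\|g_1\|_*,\dots,\|g_s\|_*\le1}\ \mathbb E\Big\|\frac1s\sum_{i=1}^s\epsilon_ig_i\Big\|_*.$$

The second result is the sharp form of Elton's theorem, due to Mendelson and Vershynin. We state it using (1).

**Theorem 2.4** ([25, Theorem 3]) *There is an absolute constant $c_0>0$ such that $\mathrm{Rad}_s(X)\ge\delta>0$ implies $\kappa_{c_0\delta}(X)\ge c_0\delta^2s$.*

## 3 From Subspaces to Convex Functions

Everything in this section holds for every norm and every $\tau\in[1,\infty]$.

### 3.1 A Rough Solution

**Lemma 3.1** *With $n\cdot\mathrm{poly}(k)$ operations we can find a subspace of dimension at most $k$ whose fit is at most $2^{O(k^2)}\mathrm{OPT}$ with probability at least $3/4$.*

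*Proof* Start with $G=\{0\}$ and repeat the following $k$ times. Compute $r_p=\|\Pi p\|$ for the current $G$, and stop if all $r_p$ vanish. Otherwise pick $p$ with probability proportional to $r_p^\tau$ (for $\tau=\infty$, maximize $r_p$), and replace $G$ by $G+\mathbb Rp$.

Let $\mathrm{OPT}(G)$ be the best fit of a $k$-subspace containing $G$, and let $F$ attain it. For $p\notin G$ put $\alpha(p)=d(p,F)/d(p,G)$. We claim that

$$\mathrm{OPT}(G+\mathbb Rp)\le\mathrm{OPT}(G)+4\alpha(p)\,\mathcal{RD}(G).\tag{2}$$

If $\alpha(p)>1/2$, this holds because the left side is at most $\mathcal{RD}(G)$. Otherwise work in the quotient $X/G$, and write $q^*$ for a point of $F/G$ nearest to $q$. Then $\|p^*\|\ge\|p\|/2$. Take a unit functional $\varphi$ with $\varphi(p^*)=\|p^*\|$ and define
$$Sy=y+\varphi(y)\,\frac{p-p^*}{\|p^*\|}.$$
We have $Sp^*=p$ and $\|Sy-y\|\le2\alpha(p)\|y\|$. Since $\|q^*\|\le2\|q\|$, every $q\in P$ is within $d(q,F)+4\alpha(p)d(q,G)$ of $S(F/G)$. The preimage of this subspace in $X$ has dimension at most $k$ and contains $G$ and $p$. This proves (2).

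Since $\alpha(p)\le2^kd(p,F)/r_p$, Jensen's inequality gives

$$\mathbb E\,\alpha(p)\le2^k\,\mathrm{OPT}(G)/\|r\|_\tau\le2^k\,\mathrm{OPT}(G)/\mathcal{RD}(G).$$

For $\tau=\infty$ the same bound is immediate. So each step multiplies the expectation of $\mathrm{OPT}(G)$ by at most $1+2^{k+2}$. At the end $\mathrm{OPT}(G)=\mathcal{RD}(G)$, and Markov's inequality finishes the proof. □

### 3.2 Local Models

Let $Y=X^k$ be the space of linear maps $E:\mathbb R^k\to X$, normed by the largest norm of a column, and let $K$ be its unit ball. Thus $\|Ea\|\le\|E\|\,\|a\|_1$.

**Definition 2** A *model* consists of a linear map $B:\mathbb R^k\to X$ and, for each $p\in P$, a weight $w_p>0$ and a set $A_p\subset\mathbb R^k$ of $\Lambda$ *labels*. Each $a\in A_p$ must satisfy $\|a\|_1\le w_p/2$ and $\|p-Ba\|\le w_p/2$. For $E\in Y$ we put

$$f_{p,a}(E)=\frac{\|p-(B+E)a\|}{w_p},\qquad c_p(E)=w_p\min_{a\in A_p}f_{p,a}(E).$$

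Each $f_{p,a}$ is convex and maps $K$ into $[0,1]$. One call to the norm oracle gives its value and a subgradient of dual norm at most 1. The range of $B+E$ has dimension at most $k$ and fit at most $\|c(E)\|_\tau$.

**Lemma 3.2** *Let $F_0$ have dimension at most $k$ and positive fit, and let $0<\eta<1$. With $n\cdot2^{\mathrm{poly}(k)}\eta^{-O(k)}$ operations we can construct at most $2^k$ models, each with $\Lambda\le(2^k/\eta)^{O(k)}$ and $\|w\|_\tau\le400k^3\mathcal{RD}(F_0)$. For one of them there is an $E^*\in K$ such that*

$$c_p(E^*)\le d(p,F^*)+\eta w_p\quad\text{for all }p\in P.$$

*Proof* *Step 1: vectors close to $F^*$.* Find $q_p\in F_0$ with $\|p-q_p\|\le2d(p,F_0)$, and let $R$ be the $L_\tau$ norm of the numbers $\|p-q_p\|$. Then $\mathrm{OPT}\le R\le2\mathcal{RD}(F_0)$ and $R>0$.

Let $G$ be the span of the $q_p$, of dimension $j\le k$. Give $G^*$ the norm $N(\varphi)=\|(\varphi(q_p))_p\|_\tau$, whose oracle costs $O(nk)$ steps. From a $\frac12$-net of its unit ball choose $\varphi_1,\dots,\varphi_j$ with the largest absolute determinant, and let $b'_1,\dots,b'_j\in G$ be the dual basis. By Cramer's rule, $|\varphi(b'_l)|\le1$ on the net. So the maximum $M$ of $|\varphi(b'_l)|$ on the ball satisfies $M\le1+M/2$, and therefore $|\varphi(b_l')|\le2N(\varphi)$ for all $\varphi$.

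If $\varphi\in X^*$ has norm at most 1 and vanishes on $F^*$, then $|\varphi(q_p)|\le\|p-q_p\|+d(p,F^*)$, so $N(\varphi|_G)\le2R$. By the Hahn–Banach theorem, $d(b'_l,F^*)\le4R$.

Put $b_l=b'_l/(4R)$ and $u_{pl}=4R\varphi_l(q_p)$ for $l\le j$, and let both be zero for $j<l\le k$. Then $q_p=\sum_lu_{pl}b_l$, and there are vectors $e_l$ with $\|e_l\|\le1$ and $b_l+e_l\in F^*$. Define

$$s_p=\|p-q_p\|+\|u_p\|_1,\qquad w_p=40k^2s_p.$$

These are positive because $p\ne0$. Also $\|s\|_\tau\le R+4kR\le5kR$, which gives the bound on $\|w\|_\tau$.

*Step 2: a basis of $F^*$.* This step is used only in the analysis. By Auerbach's lemma, $F^*$ has a basis of unit vectors $y_1,\dots,y_k$ whose coordinate functionals have norm 1. Among the $2k$ vectors $b_l+e_l$ and $y_l$, choose $k$ with the largest absolute determinant. In the chosen basis, each of the $2k$ vectors has all its coordinates in $[-1,1]$.

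Let $S$ be the set of indices $l$ for which $b_l+e_l$ was chosen. Let $B_S$ have column $b_l$ for $l\in S$ and zero columns elsewhere. Let $E^*$ have column $e_l$ for $l\in S$ and the chosen $y$'s in the other columns. Then $E^*\in K$, and the columns of $B_S+E^*$ are the chosen basis.

Let $p^*=(B_S+E^*)a^*_p$ be a point of $F^*$ nearest to $p$. The point $z_p=\sum_lu_{pl}(b_l+e_l)\in F^*$ is within $s_p$ of $p$. Hence $\|p-p^*\|\le s_p$ and $\|p^*-z_p\|\le2s_p$. In the chosen basis, the coordinates of $z_p$ are at most $s_p$ in absolute value. Expanding first in the $y_l$ shows that those of $p^*-z_p$ are at most $2ks_p$. So $\|a_p^*\|_1\le3k^2s_p$ and $\|p-B_Sa_p^*\|\le s_p+3k^2s_p$, which gives

$$\max\{\|a_p^*\|_1,\ \|p-B_Sa_p^*\|\}\le w_p/10.\tag{3}$$

*Step 3: the labels.* We try every $S\subseteq\{1,\dots,k\}$. Give $\mathbb R^k\times X$ the norm $\max\{\|a\|_1,\|x\|\}$, and let $\Gamma=\{(a,B_Sa):a\in\mathbb R^k\}$. By Lemma 2.1, find $\zeta_p\in\Gamma$ whose distance from $(0,p)$ is at most twice the minimum. Discard $S$ if this distance exceeds $w_p/5$ for some $p$.

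Otherwise let $\mathcal N$ be an $\eta$-net inside the unit ball of $\Gamma$, and let $A_p$ consist of the first components of $\zeta_p+0.3w_p\mathcal N$. With $B=B_S$, this is a model.

By (3), the set $S$ from Step 2 is not discarded, and $(a_p^*,B_Sa_p^*)$ is within $0.3w_p$ of $\zeta_p$. So some label $a$ has both $\|a-a_p^*\|_1$ and $\|B_S(a-a_p^*)\|$ at most $0.3\eta w_p$. For this label, $\|(B_S+E^*)a-p^*\|\le\eta w_p$. □

### 3.3 The Reduction

**Lemma 3.3** *Let $\eta=\varepsilon/(10^5k^3)$. Suppose a randomized procedure takes any model produced by Lemma 3.2, uses at most $t$ operations, and returns $E\in Y$. Suppose that for every fixed $E^*\in K$, with probability at least $\pi$,*

$$\|c(E)\|_\tau\le\|c(E^*)\|_\tau+24\eta\|w\|_\tau.\tag{4}$$

*Then a $(1+\varepsilon)$-optimal $k$-subspace can be found with probability at least $1/2$, using $(n+t)2^{\mathrm{poly}(k/\varepsilon)}/\pi$ operations.*

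*Proof* Put $\delta=\varepsilon/10$. Start from the subspace of Lemma 3.1 and perform $M=O(k^2)$ phases, stopping if the fit becomes zero. In a phase, build the models for the current subspace $F_0$ and run the procedure $\lceil\ln(4M)/\pi\rceil$ times on each. Estimate the fit of every resulting range to within a factor $1+\delta$ by Lemma 2.1, and keep the range with the best estimate.

With probability at least $1-1/(4M)$, some range has fit at most
$$\mathrm{OPT}+25\eta\|w\|_\tau\le\mathrm{OPT}+\delta\,\mathcal{RD}(F_0).$$
The new subspace then has fit at most $(1+\delta)(\mathrm{OPT}+\delta\,\mathcal{RD}(F_0))$. With probability at least $1/2$ the start and all phases succeed. In that case, with $a=\delta(1+\delta)\le0.11$, the final fit is at most

$$\Big(\frac{1+\delta}{1-a}+a^M2^{O(k^2)}\Big)\mathrm{OPT}\le(1+4\delta)\,\mathrm{OPT}.\qquad\square$$

## 4 Uniformly Convex Norms

We prove Theorem 1.3 by supplying the procedure required in Lemma 3.3. With $\eta$ as in that lemma, put
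$$\xi=\frac{\eta}{2kC},\qquad L=\frac{2}{\xi\omega_0},\qquad T=\lceil L/\xi\rceil.$$
Then $\omega_0\le\omega(\xi)\le1$. For a functional $g$, let $M(g)=\min\{1,|g|_*/L\}\,J(g)$. This point maximizes $g(x)-\frac L2|x|^2$ over $|x|\le1$.

**Lemma 4.1** *Let $|g_t|_*\le1$ for $t\le T$, and put $x_t=M(-\sum_{r<t}g_r)$. Then $\sum_{t\le T}g_t(x_t-x)\le2\xi T$ whenever $|x|\le1$.*

*Proof* The point $x_{t+1}$ minimizes $\frac L2|x|^2+\sum_{r\le t}g_r(x)$ on the unit ball. Induction on the number of terms therefore gives $\sum_tg_t(x_{t+1}-x)\le L/2\le\xi T/2$. It remains to show that $|M(g)-M(g')|\le3\xi/2$ when $|g-g'|_*\le1$. We have

$$|M(g)-M(g')|\le1/L+\min\{1,|g|_*/L\}\,|J(g)-J(g')|,$$

and $1/L\le\xi/2$. If $|g|_*\le1/\omega_0$, the second term is at most $\xi$. Otherwise we use $g(J(g'))\ge|g|_*-2$, which gives $|J(g)+J(g')|/2\ge1-1/|g|_*>1-\omega_0$. Hence $|J(g)-J(g')|<\xi$. □

*Proof of Theorem 1.3* Given a model, start with $E_1=0$. In step $t\le T$, do the following.

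1. Compute $c(E_t)$ and a vector $\lambda\ge0$, of norm 1 in the dual of $\ell_\tau^n$, with $\langle\lambda,c(E_t)\rangle=\|c(E_t)\|_\tau$.
2. Pick $p$ with probability proportional to $\lambda_pw_p$, and pick $a\in A_p$ uniformly.
3. Let $g_t=f'_{p,a}(E_t)/C$. Its $k$ components satisfy $|g_t^l|_*\le1$. Let column $l$ of $E_{t+1}$ be $M(-\sum_{r\le t}g_r^l)$.

Return one of $E_1,\dots,E_T$, chosen uniformly.

Fix $E^*\in K$, and call step $t$ *productive* if $g_t(E_t-E^*)>\eta/C$. Applying Lemma 4.1 to each column gives $\sum_tg_t(E_t-E^*)\le2k\xi T=\eta T/C$. So some step is not productive.

Suppose $E_t$ violates (4). Since $\langle\lambda,w\rangle\le\|w\|_\tau$, the random variable $(c_p(E_t)-c_p(E^*))/w_p$ has mean greater than $2\eta$. It is at most $C$, because $\|E_t\|\le C$. It therefore exceeds $\eta$ with probability at least $\eta/C$. With conditional probability at least $1/\Lambda$, the label $a$ attains $c_p(E^*)$. When both events occur, $f_{p,a}(E_t)-f_{p,a}(E^*)>\eta$, and the step is productive by convexity.

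Thus, with probability at least $(\eta/(C\Lambda))^T$, every step whose $E_t$ violates (4) is productive. In that event some $E_t$ satisfies (4). Lemma 3.3 now applies with $\pi=(\eta/(C\Lambda))^T/T$ and $O(nk\Lambda T)$ operations per run. □

## 5 Efficient Computation in Arbitrary Norms

The core of Theorem 1.1 is the following statement about arbitrary convex functions. The algorithm receives no information about the point $v^*$.

**Theorem 5.1** *Let $0<\eta,\beta<1/2$. Let $Y$ be a $D$-dimensional space with a norm oracle and unit ball $K$, and suppose $\mathrm{Rad}_s(Y)\le\eta$. Let $f_i:K\to[0,1]$, $i\in I$, be finitely many convex functions, with oracles for values and for subgradients of dual norm at most 1. Let $\bar\mu$ be a distribution on $I$.*

*There is a randomized algorithm that uses $\mathrm{poly}(D,s,1/\eta,1/\beta)$ samples from $\bar\mu$, oracle calls and arithmetic steps, and returns a point $v\in K$. For every fixed $v^*\in K$, with probability at least $2^{-s\cdot\mathrm{poly}(\eta^{-1}\log(1/\beta))}$,*

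$$\bar\mu\{i:\ f_i(v)>f_i(v^*)+23\eta\}\le2\beta.$$

### 5.1 The Algorithm

Draw $N=\lceil4(D\ln(3/\eta)+1)/\beta\rceil$ indices from $\bar\mu$, and let $\mu$ be their empirical distribution. The algorithm uses only these indices from now on. Put

$$T=\Big\lceil\frac1\eta\ln\frac2\beta\Big\rceil,\qquad T'=\Big\lceil\frac1\eta\ln\frac{2T}{\eta\beta}\Big\rceil.$$

The subroutine `Guess` takes a functional $g_i$ of norm at most 1 for each index $i$. For $t=1,\dots,T'$, it draws $i_1,\dots,i_s$ from $\mu$ and $y_1,\dots,y_s$ uniformly from $[-1,1]$, all independently. It then finds $u_t\in K$ that minimizes $\frac1s\sum_j|g_{i_j}(u)-y_j|$ to within $\eta$. It returns the average of $u_1,\dots,u_{T'}$.

The main algorithm keeps *floors* $\ell_i$, initially zero, and performs rounds $t=1,\dots,T$. Round $t$ produces a point $v_t\in K$ and a function $h_t$. It uses the distribution $\mu_t$ proportional to $\mu\cdot\exp(\sum_{r<t}h_r)$, and proceeds as follows.

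1. Apply Theorem 2.3 to $\Phi(v)=\sum_i\mu_t(i)(f_i(v)-\ell_i)_+$, obtaining points $z_j$ and weights $\lambda_j$. As the subgradient at $z_j$ use $\sum_i\mu_t(i)\chi_{ij}f_i'(z_j)$, where $\chi_{ij}$ is 1 if $f_i(z_j)>\ell_i$ and 0 otherwise.
2. If $\Phi(z_j)\le2\eta$ for some $j$, set $v_t=z_j$ and $h_t(i)=(f_i(v_t)-\ell_i)_+$, and end the round.
3. Otherwise, let $H_i$ be the average over $j$ of the affine functions $v\mapsto f_i(z_j)+f_i'(z_j)(v-z_j)$, with weights proportional to $\lambda_j\chi_{ij}$. If all these weights vanish, let $H_i=0$. Call `Guess` on the linear parts of the $H_i$, obtaining $u\in K$. Replace each $\ell_i$ by $\max\{\ell_i,H_i(u)\}$, and return to step 1.

The output is $v=\frac1T\sum_tv_t$.

### 5.2 Running Time

By convexity $H_i\le f_i$ on $K$, so the floors stay in $[0,1]$. Whenever step 3 is reached, every $u\in K$ satisfies

$$\begin{aligned}\sum_i\mu_t(i)\,(H_i(u)-\ell_i)_+&\ge\sum_i\mu_t(i)\Big(\sum_j\lambda_j\chi_{ij}\Big)(H_i(u)-\ell_i)\\&=\sum_j\lambda_j\big(\Phi(z_j)+\Phi'(z_j)(u-z_j)\big)>2\eta-\eta=\eta.\end{aligned}$$

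Step 3 therefore raises the $\mu_t$-average of the floors by more than $\eta$, whatever `Guess` returns. So it is executed at most $1/\eta$ times per round, and there are at most $T/\eta$ calls to `Guess`. The bound on the running time now follows from Theorem 2.3.

### 5.3 Performance

Fix $v^*\in K$. Say that a call to `Guess` is *accurate* if its output $u$ satisfies

$$\mu\{i:\ |g_i(u-v^*)|>16\eta\}\le e^{-\eta T'}.$$

The proof of Theorem 5.1 rests on two claims.

**Claim 1** Conditioned on any history, a call to `Guess` is accurate with probability at least $\pi_0=\big(\frac12(e^{-T'}\eta/2)^s\big)^{T'}$.

**Claim 2** If all calls are accurate, then $\mu\{i:f_i(v)>f_i(v^*)+21\eta\}\le\beta$.

Assume the claims. Fix an $\eta$-net of $K$ with at most $(3/\eta)^D$ points, and for a net point $z$ let $I_z=\{i:f_i(z)>f_i(v^*)+22\eta\}$. If $\bar\mu(I_z)>2\beta$, the Chernoff bound gives $\Pr(\mu(I_z)\le\beta)\le e^{-N\beta/4}$. So with probability at least $1/2$, every net point with $\mu(I_z)\le\beta$ has $\bar\mu(I_z)\le2\beta$.

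Given this event, all calls are accurate with probability at least $\pi_0^{T/\eta}$. Let $z$ then be a net point within $\eta$ of the output $v$. The $f_i$ are 1-Lipschitz, so Claim 2 gives $\mu(I_z)\le\beta$, and hence $\bar\mu(I_z)\le2\beta$. Every $i$ with $f_i(v)>f_i(v^*)+23\eta$ belongs to $I_z$. The probability $\frac12\pi_0^{T/\eta}$ has the form asserted in the theorem, so only the claims remain.

*Proof of Claim 1* Put $k_t(i)=|g_i(u_t-v^*)|/2\in[0,1]$, and let $\nu_t$ be proportional to $\mu\cdot\exp(\sum_{r<t}k_r)$. The algorithm does not know $\nu_t$, but $\nu_t$ is determined before iteration $t$ begins. For a tuple $\mathbf i=(i_1,\dots,i_s)$, define

$$\Delta(\mathbf i)=\max_{u\in K}\Big(\mathbb E_{i\sim\nu_t}|g_i(u-v^*)|-\frac1s\sum_j|g_{i_j}(u-v^*)|\Big).$$

Taking $u=v^*$ shows that $\Delta\ge0$. If $\mathbf i$ were drawn from $\nu_t^s$, symmetrization and the contraction principle [20, Chap. 4] would give

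$$\mathbb E\Delta\le2\,\mathbb E\max_{u\in K}\frac1s\sum_j\epsilon_j|g_{i_j}(u-v^*)|\le2\,\mathbb E\max_{u\in K}\frac1s\sum_j\epsilon_jg_{i_j}(u)\le2\,\mathrm{Rad}_s(Y)\le2\eta.$$

So the event $\Delta\le4\eta$ has probability at least $1/2$ under $\nu_t^s$. Since $\nu_t\le e^{T'}\mu$, it has probability at least $\frac12e^{-sT'}$ under $\mu^s$, which is the distribution actually used.

Given $\mathbf i$, every $y_j$ is within $\eta$ of $g_{i_j}(v^*)$ with probability at least $(\eta/2)^s$. Suppose both events occur. The function being minimized is at most $\eta$ at $v^*$, hence at most $2\eta$ at $u_t$. It follows that $\frac1s\sum_j|g_{i_j}(u_t-v^*)|\le3\eta$, and so $\mathbb E_{\nu_t}k_t\le7\eta/2$.

With probability at least $\pi_0$ this happens in all $T'$ iterations. By Lemma 2.2, the average of the $k_t(i)$ is then at most $8\eta$ outside a set of $\mu$-measure at most $e^{-\eta T'}$. Finally, $|g_i(u-v^*)|$ is at most twice this average. □

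*Proof of Claim 2* In an accurate call,
$$H_i(u)\le H_i(v^*)+16\eta\le f_i(v^*)+16\eta$$
outside a set of measure at most $e^{-\eta T'}$. So the final floors satisfy $\ell_i\le f_i(v^*)+16\eta$ outside a set of measure at most $(T/\eta)e^{-\eta T'}\le\beta/2$.

Step 2 ensures that $\mathbb E_{\mu_t}h_t\le2\eta$. By Lemma 2.2, $\frac1T\sum_th_t(i)\le5\eta$ outside a set of measure at most $\beta/2$. The floors never decrease, so outside these two sets

$$f_i(v)\le\frac1T\sum_tf_i(v_t)\le\ell_i+\frac1T\sum_th_t(i)\le f_i(v^*)+21\eta.\qquad\square$$

### 5.4 Proof of Theorem 1.1

Take $\eta$ as in Lemma 3.3, and put $\delta=\eta/k$ and $s=\lfloor m/(c_0\delta^2)\rfloor+1$. For $c\le10^{-5}c_0$ we have $m\ge\kappa_{c_0\delta}(X)$, so Theorem 2.4 gives $\mathrm{Rad}_s(X)<\delta$. The norm of a functional on $Y=X^k$ is the sum of the norms of its $k$ components. Hence $\mathrm{Rad}_s(Y)\le k\,\mathrm{Rad}_s(X)\le\eta$.

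Given a model, apply Theorem 5.1 to the functions $f_{p,a}$, obtaining $E\in K$. Call $p$ *bad* if $f_{p,a}(E)>f_{p,a}(E^*)+23\eta$ for some label $a$. A bad point has $c_p(E)\le w_p$, and every other point has $c_p(E)\le c_p(E^*)+23\eta w_p$. We choose $\bar\mu$ and $\beta$ according to the size of $\tau$.

- If $\tau\le\log_22n$, take $\bar\mu(p,a)=w_p^\tau/(\Lambda\|w\|_\tau^\tau)$ and $\beta=\eta^\tau/(2\Lambda)$. When the algorithm succeeds, $\sum_{p\text{ bad}}w_p^\tau\le\eta^\tau\|w\|_\tau^\tau$.
- If $\tau>\log_22n$, take $\bar\mu$ uniform and $\beta=1/(3n\Lambda)$. When the algorithm succeeds, no point is bad.

In both cases Minkowski's inequality gives (4), and $\log(1/\beta)\le\mathrm{poly}(\bar\tau k/\varepsilon)$. Also $D=kd$ and $s=O(mk^8/\varepsilon^2)$. Each sample from $\bar\mu$ takes $O(\log(2n\Lambda))$ steps after $O(n)$ preprocessing. The theorem now follows from Lemma 3.3. □

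## 6 Lower Bounds

We encode the search for a sign vector that satisfies given linear inequalities as a line fitting problem, and hide the inequalities in the norm.

### 6.1 The Construction

Let $0<\theta,\xi\le1$ and $0<\alpha\le\theta/2$, and put $\rho=\alpha\xi/4$. Let $g_1,\dots,g_m\in X^*$ have norm at most $\theta/2$, and write $Qx=(g_i(x))_i$. Call $\sigma\in\{-1,1\}^m$ *realizable* if $Qx=\alpha\sigma$ for some $x$ with $\|x\|\le1$. A *constraint* is an inequality $\langle\psi,z\rangle\le b$ on $z\in\mathbb R^m$, with $\|\psi\|_1\le1$ and $|b|\le1$.

Let $n=2mL$ for an integer $L$, and let $e_j$ denote the standard basis of $\mathbb R^n$. The set $P\subset W$ has two kinds of points.

- For $j\le n/2$, the *sign point* $p_j=(0,0,e_j)$. It is assigned a coordinate $i(j)\le m$, and each coordinate is assigned to $L$ points.
- For $j>n/2$, the *test point* $p_j=(0,2,e_j)$.

For a finite set $\Psi$ of constraints, let $\|(x,h,y)\|_\Psi$ be the maximum of the following *pieces*: the norm $\|(x,h,y)\|_0$ and the seminorms

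$$|(1+\alpha)y_j+g_{i(j)}(x)|\quad(j\le n/2),\qquad|(1-\alpha b)y_j-\langle\psi,Qx\rangle|\quad(j>n/2,\ (\psi,b)\in\Psi).$$

Then $\|\cdot\|_0\le\|\cdot\|_\Psi\le(1+\theta)\|\cdot\|_0$.

Consider a line spanned by $v=(x,h,y)$ with $\|v\|_0=1$. Call $p_j$ *exceptional* if $|y_j|>\rho/400$. There are at most $(400/\rho)^2$ exceptional points. Call $p_j$ *close* if it is not exceptional and lies within $1+\rho$ of the line in the norm $\|\cdot\|_\Psi$.

**Lemma 6.1** *The following hold in the norm $\|\cdot\|_\Psi$.*

1. *If a realizable $\sigma$ satisfies all of $\Psi$, then some line is within distance 1 of every point of $P$.*
2. *For any line, every point that is not exceptional has distance at least $1-\rho/100$ from it.*
3. *If some test point is close, then there is a $z\in\mathbb R^m$ such that $\langle\psi,z\rangle\le b+\xi$ for all $(\psi,b)\in\Psi$, and $|z_{i(j)}|\ge1-\xi$ for every close sign point $p_j$.*

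*Proof* For part 1, take $v=(x,1,0)$ with $\|x\|\le1$ and $Qx=\alpha\sigma$. Approximate a sign point $p_j$ by $\sigma_{i(j)}v$, and a test point $p_j$ by $v$. In each case the residual has $\|\cdot\|_0=1$. The seminorms indexed by $j$ equal 1 in the first case, and $1-\alpha b+\alpha\langle\psi,\sigma\rangle\in[0,1]$ in the second. All other seminorms are at most $\alpha$.

For part 2, if $\|p_j-tv\|_\Psi\le2$ then $|t|\le4$. If $p_j$ is not exceptional, the coordinate $1-ty_j$ of the residual is then at least $1-\rho/100$.

For part 3, let $tv$ be nearest to a close test point, and put $z=tQx/\alpha$. The middle coordinate gives $th\ge1-\rho$. The seminorms of that test point give
$$(1-\alpha b)(1-\rho/100)+\alpha\langle\psi,z\rangle\le1+\rho,$$
so $\langle\psi,z\rangle\le b+2\rho/\alpha\le b+\xi$. Now let $t'v$ be nearest to a close sign point with coordinate $i$. Then $|t'h|\le1+\rho$, and its seminorm gives $t'g_i(x)\ge\alpha-2\rho$. Hence

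$$|z_i|\ge\frac{1-\rho}{1+\rho}\Big(1-\frac{2\rho}\alpha\Big)\ge1-\frac{4\rho}\alpha=1-\xi.\qquad\square$$

**Lemma 6.2** *Suppose every line has fit greater than $(1+\varepsilon)n^{1/\tau}$ in $\|\cdot\|_\Psi$. Suppose a random realizable $\sigma$ violates each single constraint of $\Psi$ with probability at most $\pi$, and let $\Psi_\sigma$ be the set of constraints it satisfies. If an algorithm with at most $q$ oracle calls finds a $(1+\varepsilon)$-optimal line with probability at least $1/2$ for each norm $\|\cdot\|_{\Psi_\sigma}$, then $q\ge1/(2\pi)-2n$.*

*Proof* Order the pieces, and let each oracle answer using the first of its pieces that attains the maximum. Fix the algorithm's random choices and run it on $\|\cdot\|_\Psi$ for at most $q$ calls. Mark the pieces used in the answers.

If the run returns a line $\mathbb Rv$, also mark for each $p_j$ two pieces whose maximum has the same infimum over $p_j+\mathbb Rv$ as the maximum of all pieces. Such a pair exists. Indeed, at any level below that infimum, the sublevel sets of the pieces are intervals with empty intersection, so two of them are disjoint; and there are only finitely many pairs.

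With probability at least $1-(q+2n)\pi$ over $\sigma$, all marked pieces are present in $\|\cdot\|_{\Psi_\sigma}$. The run on that norm is then identical, and any line it returns still has fit greater than $(1+\varepsilon)n^{1/\tau}$. By Lemma 6.1(1) the optimum is at most $n^{1/\tau}$, so the run fails. Averaging over the random choices gives $(q+2n)\pi\ge1/2$. □

### 6.2 Proof of Theorem 1.2

Multiply the functionals of Definition 1 by $\theta/2$ and take $\alpha=\theta\gamma/2$, so that every $\sigma$ is realizable. Take $\xi=1/10$, which gives $\rho=\theta\gamma/80$, and take $L=\lceil10^7/(m\rho^3)\rceil$. Then any line has at most $\rho n/100$ exceptional points.

Let $\Psi$ consist of the constraints $\langle\sigma'/m,z\rangle\le1/2$ for all $\sigma'\in\{-1,1\}^m$. By Hoeffding's inequality, a uniformly random $\sigma$ violates each of them with probability at most $e^{-m/8}$.

Consider any line. If no test point is close, then at least $n/2$ points are not close. Otherwise the vector $z$ of Lemma 6.1 has $\|z\|_1\le0.6m$, so at most $2m/3$ of its coordinates have absolute value at least $0.9$. In both cases at least $n/6$ points are not close. The average distance is therefore at least

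$$1+\frac\rho6-\frac\rho{100}-\frac{2\rho}{100}>1+\frac\rho8,$$

where the last term on the left accounts for the exceptional points. So the fit exceeds $(1+\rho/8)n^{1/\tau}$ for every $\tau$, and Lemma 6.2 applies. □

The extra coordinates do not weaken the upper bound. The proof of Theorem 1.1 uses the cube dimension only to bound $\mathrm{Rad}_s$, and every norm above has $\mathrm{Rad}_s\le2\,\mathrm{Rad}_s(X)+4/\sqrt s$.

### 6.3 The Case $\tau=\infty$

When $\tau=\infty$ every sign point counts, and far fewer realizable vectors are needed.

**Lemma 6.3** *Suppose $Z$ is not superreflexive, and let $r\ge1$ be an integer. There is an $\varepsilon>0$ such that for every $N$ the following holds for some subspace $X\subset Z$ of dimension $r(N+1)$ and some $n=O_r(N)$. With $\tau=\infty$, finding a $(1+\varepsilon)$-optimal line for $n$ points, for all norms on $W$ between $\|\cdot\|_0$ and $2\|\cdot\|_0$, requires $N^r/2-2n$ oracle calls.*

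*Proof* Let $m=r(N+1)$. By James's characterization of superreflexivity [17], there are $x_1,\dots,x_m\in Z$ and $g'_1,\dots,g'_m\in Z^*$, all of norm at most 1, such that $g'_i(x_j)=1/2$ for $i\le j$ and $g'_i(x_j)=0$ for $i>j$. Let $X$ be the span of the $x_j$. For any $z\in\mathbb R^m$, with $z_{m+1}=0$, the vector $x=2\sum_j(z_j-z_{j+1})x_j$ satisfies $g'_i(x)=z_i$ for all $i$.

Index the coordinates lexicographically by pairs $(a,i)$ with $1\le a\le r$ and $0\le i\le N$. For $t\in\{1,\dots,N\}^r$, let $\sigma^t_{a,i}$ be $1$ if $i<t_a$ and $-1$ otherwise. For $z=\sigma^t$, the vector $x$ above has norm at most $8r$. So all $\sigma^t$ are realizable with $g_i=g_i'/2$, $\theta=1$ and $\alpha=1/(16r)$.

Let $\Psi$ contain the constraints $-z_{a,0}\le-1$ and $z_{a,N}\le-1$ for all $a$, together with

$$\frac1{2r}\sum_a(z_{a,t_a-1}-z_{a,t_a})\le1-\frac1r\qquad\text{for each }t\in\{1,\dots,N\}^r.\tag{5}$$

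The vector $\sigma^t$ violates only the constraint (5) with the same $t$. So a uniformly random $t$ gives $\pi=N^{-r}$.

Take $\xi=1/(3r)$, $L=\lfloor(400/\rho)^2\rfloor+1$ and $\varepsilon=\rho$. Suppose a line were within $1+\rho$ of all points. Then some test point would be close, and so would a sign point for each coordinate. The vector $z$ of Lemma 6.1 would have all coordinates at least $1-\xi$ in absolute value, with $z_{a,0}>0>z_{a,N}$. Choosing each $t_a$ at a change from positive to negative makes the left side of (5) at least $1-\xi>1-1/r+\xi$, a contradiction. So Lemma 6.2 applies. □

## 7 Conclusion

The cost of subspace approximation in a general norm is exponential in the cube dimension, up to a change of scale and a factor $\mathrm{poly}(\tau k/\varepsilon)$ in the exponent. This determines which Banach spaces admit efficient, polynomial and quasi-polynomial schemes.

Two limitations should be noted. Our lower bounds apply to algorithms that handle all norms near a given one through an oracle, so a particular explicit norm may be easier than its neighbors. Also, we do not know whether finite cotype always implies $\kappa_\gamma=O(\log d)$. By Corollary 1.4, a positive answer would mean that for finite $\tau$ every Banach space either has a polynomial scheme or requires exponentially many oracle calls.

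## Appendix: Proofs of Corollaries 1.4 and 1.5

We first bound the cube dimension. If $g_1,\dots,g_m$ are as in Definition 1, then (1) gives

$$\Big\|\sum_i\epsilon_ig_i\Big\|_*\ge\gamma m\quad\text{for all signs }\epsilon_i.\tag{6}$$

Let $2\le q<\infty$ and $1/q+1/q'=1$. If $X^*$ has type $q'$ with constant $T$, the left side of (6) has mean at most $Tm^{1/q'}$. Thus $\kappa_\gamma(X)\le(T/\gamma)^q$. We combine this with two standard facts.

- If $Z$ has nontrivial type, then so does $Z^*$, and its quotients $V^*$ have the same type with no larger constant [11, Chaps. 11 and 13]. Hence $\kappa_\gamma(V)$ is bounded independently of $V\subset Z$.
- If a $d$-dimensional space has cotype $q$ with constant $C_q$, its dual has type $q'$ with constant $O(C_q\log2d)$. This is a consequence of Pisier's bound on the Rademacher projection [27, Chaps. 9 and 14]. Hence $\kappa_\gamma\le(O(C_q\gamma^{-1}\log2d))^q$.

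*Proof of Corollary 1.4* A $(Z,C)$-norm on $V$ has cube dimension at most $\kappa_{\gamma/C}(V)$ at scale $\gamma$. The upper bounds in parts 2–4 therefore follow from Theorem 1.1 and the estimates above. For part 1, apply Theorem 1.3 with the restriction to $V$ of an equivalent uniformly convex norm on $Z$.

For the lower bounds, we check that if $X\subset Z$, the norms of Sect. 6 are $(Z,C)$-norms for an absolute constant $C$. Choose finitely many unit functionals on $Z$ that determine the norm on $X$ to within a factor 2, and let $Z'$ be their common kernel. For $x\in X$ and $z\in Z'$ we have $\max\{\|x\|,\|z\|\}\le3\|x+z\|$. By Dvoretzky's theorem [27], $Z'$ contains a subspace 2-isomorphic to $\ell_2^{n+1}$. So $W$ embeds in $Z$ with distortion bounded by an absolute constant. In what follows, $\theta=1$ and $k=1$.

*Part 1.* If $Z$ is not superreflexive, Lemma 6.3 gives instances with $n,d=O_r(N)$ and $\varepsilon$ depending only on $r$ that need $N^r/2-2n$ calls. Since $r$ is arbitrary, no bound $f\cdot(nd)^{O(1)}$ can hold.

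*Part 2.* Suppose $Z$ does not have nontrivial type. Then for all $r$ and $j$ it contains vectors $x_{a,\sigma}$, indexed by $1\le a\le r$ and $\sigma\in\{-1,1\}^j$, such that
$$\tfrac12\|t\|_1\le\Big\|\sum t_{a,\sigma}x_{a,\sigma}\Big\|\le\|t\|_1\quad\text{for all coefficients }t.$$
Let $X$ be their span. Map $x_{a,\sigma}$ to the vector of $\ell_\infty^{rj}$ that has $\sigma/2$ in block $a$ and zeros elsewhere. This map has norm at most 1, and it sends $\frac1r\sum_ax_{a,\sigma_a}$ to $(\sigma_1,\dots,\sigma_r)/(2r)$. Thus $\kappa_{1/(2r)}(X)\ge rj$.

Theorem 1.2 now gives instances with $n=O_r(j)$, $d=O_r(2^j)$ and $\varepsilon$ depending only on $r$ that need $\frac12e^{rj/8}-2n$ calls. Again $r$ is arbitrary.

*Part 3.* Suppose $\kappa_\gamma(X)/\log(2\dim X)$ is unbounded over $X\subset Z$ for some $\gamma$. Theorem 1.2 with $m=\kappa_\gamma(X)$ gives instances with $n,d=O_\gamma(\dim X)$ and fixed $\varepsilon$ that need superpolynomially many calls.

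*Part 4.* If $Z$ does not have finite cotype, then for every $m$ it contains a subspace $X$ that is 2-isomorphic to $\ell_\infty^m$. This subspace has $\kappa_{1/2}(X)=m$. Theorem 1.2 gives instances with $n\le d=O(m)$ that need $2^{\Omega(m)}$ calls. □

*Proof of Corollary 1.5* The $\ell_q$ and Schatten-$q$ norms have $\omega(\xi)=\Omega_q(\xi^{\max\{2,q\}})$ [4], and their dual oracles are the norm oracles for the conjugate exponent. So Theorem 1.3 applies with $C=1$. For the remaining norms we bound $\kappa_\gamma$ and use Theorem 1.1.

The dual of the nuclear norm on $N_1\times N_2$ matrices is the operator norm. By the matrix Khintchine inequality [30, Theorem 4.1.1], the left side of (6) has mean at most $\sqrt{2m\ln(N_1+N_2)}$. Hence $\kappa_\gamma\le2\gamma^{-2}\ln(N_1+N_2)$.

If the norm is $q$-concave with constant $M$, its dual is $q'$-convex with the same constant [22, Sect. 1.d]. So the vector $G=(\sum_i|g_i|^{q'})^{1/q'}$ has $\|G\|_*\le Mm^{1/q'}$. The inequality $\cosh x\le\exp(|x|^{q'})$ and Markov's inequality give, for each coordinate $l$,
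$$\Pr\Big(\Big|\sum_i\epsilon_ig_i(l)\Big|>t\,G(l)\Big)\le2\exp\big(-(t/2)^q\big).$$
With $t=2(\ln4d)^{1/q}$, some choice of signs therefore has $|\sum_i\epsilon_ig_i|\le tG$ in every coordinate. Now (6) yields $\gamma m\le tMm^{1/q'}$, that is, $\kappa_\gamma\le(2M/\gamma)^q\ln4d$. □
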